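# Rings and Layers: Which Data Have Piecewise Constant Eigenvectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă and Shi traced the piecewise constant eigenvectors of spectral segmentation to block-stochastic random walks. We ask which data produce such a walk under the Gaussian similarity. We give the complete answer for every compactly supported distribution in $\mathbb R^n$ whose support has dimension greater than $n-2$, and in the plane whenever the support is infinite. Outside a countable set of bandwidths there are two possibilities. The segments are copies of one distribution on parallel hyperplanes, or they are uniform concentric spheres times a common distribution in the remaining coordinates. No smoothness is assumed. The proof rests on a local rigidity result for polynomials with constant Laplacian. We also show that exceptional bandwidths do occur, and that for $n\ge2$ only two parallel layers can keep their piecewise constant eigenvectors on top of the spectrum at all bandwidths.

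## 1 Introduction

Spectral segmentation [14] groups data points by the leading eigenvectors of a matrix of pairwise similarities. Meilă and Shi [10] identified its ideal case. The random walk defined by the similarities has $k$ independent eigenvectors that are constant on each of $k$ segments precisely when it is *block-stochastic*: all points of a segment have the same probability of stepping into any given segment.

This is a condition on a matrix. In applications the matrix is computed from points, most often with a Gaussian kernel whose bandwidth the user chooses. The closing section of [10] suggests that the condition might be turned into a description of the data that are "fit for clustering". We know of no later work that does so. *Which data give a block-stochastic walk without the bandwidth being tuned to them?*

Two familiar demonstrations of spectral clustering do: concentric rings, and parallel lines carrying the same distribution. The main result of this paper is that, up to codimension one, these and their higher-dimensional analogues are the only examples. The segments may a priori be disconnected, fractal or countable, and need not have densities. Their shape, and their uniformity in every curved direction, are conclusions.

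Section 3 states the classification. Section 4 treats the remaining eigenvalues and shows that the hypotheses are needed. The proofs are in the appendices.

## 2 The random walk of a data distribution

Let $\mu$ be a probability measure on $\mathbb R^n$ with compact support $X$. A finite data set is the case of an empirical measure. For $\beta>0$ define

$$S(x,y)=e^{-\beta|x-y|^2},\qquad P(x,A)=\frac{\int_A S(x,y)\,d\mu(y)}{\int S(x,y)\,d\mu(y)}. \tag{1}$$

The bandwidth is $\beta^{-1/2}$. The operator $P$ is compact and self-adjoint with respect to its stationary distribution. It is the large-sample limit of the transition matrix of [10]; see [8].

A *partition* consists of $k\ge2$ disjoint sets $A_1,\dots,A_k$ of positive masses $m_s$ summing to 1. We ignore null sets. Let $\mu_s$ be $\mu$ conditioned on $A_s$, let $X_s$ be its support, and put

$$u_s(x)=\int e^{-\beta|x-y|^2}d\mu_s(y). \tag{2}$$

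The partition is *block-stochastic at* $\beta$ if every $P(\cdot,A_t)$ is constant on every $A_s$. These constants form a $k\times k$ matrix $\hat P$. As in [10, Proposition 2], the condition says that the piecewise constant functions are invariant under $P$, and hence are spanned by eigenvectors. Since $P(x,A_t)/P(x,A_s)=m_tu_t(x)/m_su_s(x)$ is continuous, it is equivalent to

$$u_t/u_s\ \text{ is constant on }X_s\quad\text{for all }s,t. \tag{3}$$

Following [10], we call the other eigenvalues of $P$ *spurious*. We call a partition *ideal at* $\beta$ if it is block-stochastic and all eigenvalues of $\hat P$ exceed the spurious ones. This is the hypothesis under which [10] proves its MNCut algorithm exact.

**Lemma 1** *The supports $X_s$ of a block-stochastic partition are disjoint. For every $\mu$ there is a countable set $\mathcal E\subset(0,\infty)$ such that a partition that is block-stochastic at one $\beta\notin\mathcal E$ is block-stochastic at all $\beta$.*

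We call the values in $\mathcal E$ *exceptional*. A bandwidth drawn from a continuous distribution is almost surely not exceptional.

## 3 Distributions with piecewise constant eigenvectors

Suppose that, after a rigid motion, $\mathbb R^n$ is an orthogonal product $V\times W$ with $\dim V\ge1$, and

$$\mu_s=\rho_s\otimes\nu,\qquad s=1,\dots,k, \tag{4}$$

where $\nu$ is any compactly supported distribution on $W$. We allow $W=\{0\}$. We say that the partition consists of

- **layers**, if $\dim V=1$ and every $\rho_s$ is a point mass;
- **rings**, if every $\rho_s$ is uniform on a sphere $\{|v|=r_s\}$ of $V$, with $r_s\ge0$.

When $\dim V=1$, a sphere of positive radius is a pair of mirror points. The masses $m_s$ are arbitrary.

Call $X$ *thick* if it lies in no real algebraic set of dimension at most $n-2$. Hausdorff dimension greater than $n-2$ suffices. On the line every nonempty set is thick, and in the plane every infinite set is. One may first replace $\mathbb R^n$ by the affine hull of $X$.

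**Proposition 2** *Let $X$ be thick and $\beta\notin\mathcal E$. A partition is block-stochastic at $\beta$ if and only if it consists of layers or of rings.*

In the plane this leaves three pictures with infinite support:

1. uniform concentric circles, possibly with their center;
2. aligned copies of one distribution on parallel lines;
3. such lines grouped in mirror pairs about a common axis, possibly with a copy on the axis.

In particular, two ellipses other than concentric circles are never block-stochastic at a non-exceptional bandwidth, whatever densities they carry.

The result also describes large samples. Draw points independently from $\mu$, and measure the failure of block stochasticity by the largest difference $|P(x,A_t)-P(x',A_t)|$ between sample points of one segment. Almost surely the empirical versions of (2) converge uniformly on $X$ and the sample becomes dense. So this quantity converges to its value for $\mu$. For thick $X$ and $\beta\notin\mathcal E$, the limit is zero only for layers and rings.

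The proof compares the two ends of the bandwidth range. The next lemma holds without thickness.

**Lemma 3** *Let a partition be block-stochastic at all $\beta$. Let $X_1,X_2$ be two of its supports, and let $Z$ be the smallest real algebraic set containing $X_1$.*

*(i) There is a nonconstant polynomial $p$ with constant Laplacian that is constant on $X_1$ and constant on $X_2$.*

*(ii) For every $\beta$, the ratio $u_2/u_1$ is constant on $Z$. There is $\delta>0$ such that*

$$\operatorname{dist}(x,X_2)^2-\operatorname{dist}(x,X_1)^2=\delta^2\quad\text{for all }x\in Z. \tag{5}$$

Intuitively, a very wide kernel sees moments and puts the segments on level sets of a polynomial. A very narrow kernel sees nearest neighbors and makes the segments parallel. The two requirements are rarely compatible.

**Proposition 4** *Let $p$ be a nonconstant polynomial on $\mathbb R^n$ with constant Laplacian. Let $\Sigma$ be a nonempty analytic, semialgebraic piece of hypersurface with unit normal $N$, and let $\delta>0$. Suppose that $p(x)$ and $p(x+\delta N(x))$ are both constant on $\Sigma$. Then $p$ is affine or, after a rigid motion, $p(v,w)=a|v|^2+b$.*

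The piece $\Sigma$ may be arbitrarily small, and the two constants may coincide. Both allowances are needed, because the data need not enclose a region and Lemma 3 gives no control over the values of $p$.

## 4 Spurious eigenvalues and exceptional bandwidths

Piecewise constant eigenvectors are useful only if the algorithm selects them. Requiring this at every bandwidth shortens the list to one item.

**Proposition 5** *Let $n\ge2$ and let $X$ be thick. A partition that is ideal for all sufficiently small $\beta$ consists of exactly two layers. Conversely, two layers of equal mass are ideal at every $\beta$ if their distance exceeds the diameter of $\operatorname{supp}\nu$.*

At one prescribed bandwidth there is no comparable rigidity. Any two distributions on distant parallel hyperplanes can be bent slightly so that the walk becomes block-stochastic.

**Proposition 6** *Fix $\beta>0$ and compactly supported distributions $\nu_1,\nu_2$ on $\mathbb R^{n-1}$. For all large $\ell$ there are continuous functions $\phi_s$ on $\operatorname{supp}\nu_s$, of size $O(1/\ell)$, such that the images of $\nu_1$ and $\nu_2$ under*

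$$w\mapsto(\phi_1(w),w)\qquad\text{and}\qquad w\mapsto(\ell-\phi_2(w),w)$$

*form a block-stochastic partition at $\beta$.*

For $n\ge2$, take $\nu_1,\nu_2$ uniform on balls of different radii. The resulting data are thick. For large $\ell$ their segments have different centroids and different diameters, so they are neither rings nor layers. Hence $\mathcal E$ cannot be omitted from Proposition 2.

Thickness cannot be omitted either. Orbits of a compact group of isometries, with their invariant measures, satisfy (3). This already gives new examples in codimension two, such as concentric regular pentagons in the plane.

In high codimension the examples include every *equitable* partition of every graph, that is, one in which the number of neighbors a vertex has in each segment depends only on its own segment. To see this, let $G$ be the adjacency matrix and place equal masses at unit vectors with Gram matrix $I+\epsilon G$, for small $\epsilon>0$. The distance between distinct vertices then depends only on adjacency, so every $u_t$ is constant on every segment.

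## 5 Relationship to other results

Work on spectral clustering has mostly given sufficient conditions. Ng, Jordan and Weiss [11] and Schiebinger, Wainwright and Yu [12] show that weakly coupled clusters have a nearly ideal embedding. Wan and Meilă [15] recover the segments of random graphs built on a block-stochastic model. Ling and Strohmer [7] certify optimal cuts by a semidefinite relaxation, with concentric circles as a main example. These results do not restrict the geometry of exactly block-stochastic data. Proposition 2 supplies a necessary and sufficient condition. It does not say that the algorithm fails on other data, since rounding can succeed on eigenvectors that are only roughly constant.

The closest mathematical results come from analysis. Kirchheim and Preiss [6] study *uniformly distributed* measures, for which the function (2) is itself constant on the support at all $\beta$. Those with bounded support lie on spheres. Condition (3) constrains only a ratio, and this is what admits the arbitrary factor $\nu$.

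Magnanini and Sakaguchi [9] prove, under regularity assumptions, that a bounded conductor heated uniformly from its boundary is a ball if it has a closed surface that stays isothermic. We borrow their use of short-time asymptotics to obtain parallel surfaces. The observation that the first nonzero moment polynomial in Appendix A is harmonic comes from the theory of spherical means; see Agranovsky and Quinto [1].

Shahgholian [13] and Ciraolo, Magnanini and Sakaguchi [5] show that a bounded domain is a ball if the solution of $\Delta p=-1$ with zero boundary values is constant on a parallel surface. Their moving-plane arguments use closed surfaces and the sign of $p$. Proposition 4 is restricted to polynomials, but it is local, includes harmonic $p$, and accounts for cylinders.

## 6 Conclusions

For the Gaussian similarity and data of codimension at most one, the block-stochastic walks of [10] have a short geometric description. Unless the bandwidth is exceptional, they come from layers or from rings. The rings and parallel lines of the standard demonstrations therefore exhaust the exact theory in this range, and guarantees for other such shapes must allow eigenvectors that vary within a segment.

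We have not classified finite planar data sets. We expect them to be products as in (4) or orbits of a finite group. Other radial kernels also remain open, since our last step uses the factorization of the Gaussian over orthogonal coordinates.

## A Proofs of Lemmas 1 and 3

**Lemma 1.** Suppose that $X_s$ meets $X_t$, with $s\ne t$. By (3), $u_t=\kappa u_s$ on $X_s\cup X_t$ for a single constant $\kappa$. The signed measure $\sigma=\mu_t-\kappa\mu_s$ then satisfies $\iint S\,d\sigma\,d\sigma=0$. The Gaussian has a positive Fourier transform, so $\sigma=0$. This is impossible because $\mu_s$ and $\mu_t$ are mutually singular.

Thus the $X_s$ are both open and closed in $X$. Each such set is a finite union of members of a countable base, so only countably many partitions can occur. For any one of them, (3) says that

$$u_t(x)u_s(x')-u_s(x)u_t(x')=0\qquad(x,x'\in X_s). \tag{6}$$

The left side is entire in $\beta$. Hence the partition is block-stochastic either at all $\beta$ or on a discrete set. Let $\mathcal E$ be the union of these discrete sets. ∎

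**Lemma 3.** (i) Define the polynomials

$$D_j(x)=\int|x-y|^{2j}\,d(\mu_2-\mu_1)(y),\qquad M(x)=\int|x-y|^2\,d\mu_1(y).$$

They satisfy $D_0=0$, $\Delta D_j=2j(2j+n-2)D_{j-1}$ and $\Delta M=2n$. Gaussian convolution is injective, so $u_1\ne u_2$ and there is a first $j$ with $D_j\not\equiv0$. This $D_j$ is harmonic. As $\beta\to0$,

$$\frac{u_2}{u_1}-1=\frac{(-\beta)^j}{j!}\Big[D_j-\beta\Big(\frac{D_{j+1}}{j+1}-MD_j\Big)+O(\beta^2)\Big]. \tag{7}$$

By (3), every coefficient is constant on $X_1$ and constant on $X_2$. If $D_j$ is nonconstant, take $p=D_j$. If $D_j=c\ne0$, take $p=D_{j+1}/(j+1)-cM$. Then $\Delta p=2(2j+n)c-2nc=4jc\neq0$.

(ii) Take $s=1$, $t=2$ and fix $x'\in X_1$ in (6). The Taylor coefficients in $\beta$ of the left side are polynomials in $x$ that vanish on $X_1$, hence on $Z$. So $u_2/u_1$ is constant on $Z$ for every $\beta$.

As $\beta\to\infty$, we have $-\beta^{-1}\log u_s(x)\to\operatorname{dist}(x,X_s)^2$. This gives (5) with $\delta=\operatorname{dist}(x',X_2)$, which is positive by Lemma 1. ∎

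## B Proof of Proposition 4

We use standard facts about real algebraic sets from [4]. In particular, an analytic function with semialgebraic graph is algebraic. All neighborhoods below are chosen semialgebraic.

If a hypersurface is parametrized by its normal direction as $x=\nabla h(\xi)$, then passing to a parallel surface adds $\delta|\xi|$ to $h$. The first step exploits the branching of $|\xi|$ over the complex cone $\sum\xi_i^2=0$.

**Lemma 7** *Let $m\ge2$ and $\delta>0$, and let $h$ be analytic and algebraic on a ball $U\subset\mathbb R^m\setminus\{0\}$. Let $p$ be a nonconstant polynomial with constant Laplacian. If $p(\nabla h)$ and $p(\nabla h+\delta\xi/|\xi|)$ are constant on $U$, then $p=a|x-x_0|^2+b$ with $a\neq0$. In particular $p$ is not harmonic.*

*Proof.* Put $q=\sum\xi_i^2$, $\zeta=\xi_1+\mathrm i\xi_2$ and $F=\mathbb C(\zeta,\xi_3,\dots,\xi_m)$. Since

$$\xi_1-\mathrm i\xi_2=\Big(q-\sum_{i\ge3}\xi_i^2\Big)\Big/\zeta,$$

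each $\xi_i$ lies in $F[q]$, and $\mathbb C(\xi)=F(q)$. Let $\xi^0\in F^m$ be the value of $\xi$ at $q=0$.

By the Newton–Puiseux theorem, the finite extension $F(q)(h,|\xi|)$ embeds over $F(q)$ in the field of Puiseux series in $q$ with coefficients in the algebraic closure $\bar F$. The image of $|\xi|$ is $\pm q^{1/2}$. In characteristic zero a derivation extends uniquely to an algebraic extension. Therefore the embedding carries $\partial/\partial\xi_i$ to

$$2\xi_i\,\partial_q+\partial_i',$$

where $\partial_i'$ is the restriction of $\partial/\partial\xi_i$ to $F$, extended to $\bar F$ and applied to the coefficients.

At least one of $h$ and $h+\delta|\xi|$ has a nonzero coefficient of $q^{1/2}$. Call that function $f$. Among its terms with nonzero exponent, let $cq^\alpha$ have the least exponent, so that $\alpha\le1/2$. All exponents in $\partial_i'f$ are at least $\min(\alpha,0)>\alpha-1$. Hence

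$$\nabla f=2\alpha c\,\xi^0q^{\alpha-1}+\text{higher powers of }q.$$

Let $p_d$ be the homogeneous part of $p$ of top degree $d\ge1$. The coefficient of $q^{d(\alpha-1)}$ in $p(\nabla f)$ is $(2\alpha c)^dp_d(\xi^0)$. This exponent is negative and $p(\nabla f)$ is constant, so $p_d(\xi^0)=0$.

Thus $p_d$ vanishes at the complex points with $q=0$ and $\zeta\ne0$. Being real, it also vanishes at their conjugates. Together these points are dense in the cone $q=0$, and $q$ is squarefree, so $|x|^2$ divides $p_d$.

If $d\ge3$, then $p_d$ is harmonic. But no nonzero polynomial multiple of $|x|^2$ is harmonic [2, Chapter 5]. So $d=2$ and $p_d=a|x|^2$. ∎

For Proposition 4 it remains to deal with the directions in which $\Sigma$ is flat.

**Step 1: the flat directions.** The manifold $\Lambda=\{(x,tN(x)):x\in\Sigma,\ t>0\}$ has dimension $n$. Writing its points as $(x,\xi)$, we have $\xi\cdot dx=0$ on $\Lambda$. Shrink $\Lambda$ around a point where $(x,\xi)\mapsto\xi$ has maximal rank. This map is then a submersion with connected fibers onto a submanifold $\Gamma$, and it has an analytic section $x(\xi)$. Varying $t$ shows that $\xi\in T_\xi\Gamma$.

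On $\Lambda$ we have $d(x\cdot\xi)=x\cdot d\xi$. So $x\cdot\xi$ is constant on the fibers and defines an analytic, semialgebraic function $h$ on $\Gamma$. For every $x$ in the fiber over $\xi$,

$$dh_\xi(z)=x\cdot z\qquad(z\in T_\xi\Gamma). \tag{8}$$

Put $R_\xi=(T_\xi\Gamma)^\perp$. By (8) the fiber lies in $x(\xi)+R_\xi$, and it is open there because the dimensions agree. Since $p$ is a polynomial, there are constants $c_1,c_2$ with

$$p\big(x(\xi)+\eta\big)=c_1,\qquad p\Big(x(\xi)+\delta\frac{\xi}{|\xi|}+\eta\Big)=c_2\qquad(\xi\in\Gamma,\ \eta\in R_\xi). \tag{9}$$

**Step 2: $\partial_\eta p\equiv0$ whenever $\eta\in R_\xi$.** The manifold $\Lambda'=\{(\xi,\eta):\xi\in\Gamma,\ \eta\in R_\xi\}$ also has dimension $n$. On it $\xi\cdot\eta=0$ and $\eta\cdot d\xi=0$, so $\xi\cdot d\eta=0$. The map $(\xi,\eta)\mapsto\eta$ has locally constant rank on a dense open subset. By continuity it suffices to prove the claim there.

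Near such a point the map is a submersion onto a submanifold $\Gamma'$. Fix $\eta$ and put $E=(T_\eta\Gamma')^\perp$. The relation $\xi\cdot d\eta=0$ and a dimension count show that the fiber over $\eta$ is an open subset of $E$. Choose a ball $U$ of $E$ inside this fiber. Then $U\subset\Gamma$, and $\dim E\ge1$ because $0\notin\Gamma$.

Suppose that $\partial_\eta p\not\equiv0$. Write

$$p(y+t\eta)=\sum_{i=0}^{l}t^if_i(y),\qquad f_l\not\equiv0,\quad l\ge1.$$

The polynomial $f_l=\partial_\eta^lp/l!$ is harmonic. Given $\xi\in U$ and $z\in E^\perp=T_\eta\Gamma'$, choose a curve $(\xi_\tau,\eta_\tau)$ in $\Lambda'$ through $(\xi,\eta)$ with $\eta_\tau=\eta+\tau z+O(\tau^2)$. Apply (9) to $\xi_\tau$ and $\eta_\tau/\tau$, multiply by $\tau^l$, and let $\tau\to0$. The result is

$$f_l\big(x(\xi)+z\big)=f_l\Big(x(\xi)+\delta\frac{\xi}{|\xi|}+z\Big)=0\qquad(\xi\in U,\ z\in E^\perp). \tag{10}$$

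Expand $f_l(y+z)=\sum_\gamma z^\gamma g_\gamma(y)$ for $y\in E$ and $z\in E^\perp$. Choose $g_\gamma\not\equiv0$ with $|\gamma|$ maximal. The terms of top degree in $z$ in the equation $\Delta f_l=0$ show that $g_\gamma$ is harmonic on $E$.

By (8), the projection of $x(\xi)$ on $E$ is $\nabla(h|_U)(\xi)$. So (10) says that $g_\gamma$ vanishes at $\nabla(h|_U)$ and at $\nabla(h|_U)+\delta\xi/|\xi|$. In particular it is nonconstant. If $\dim E\ge2$, this contradicts Lemma 7. If $\dim E=1$, it gives a nonzero affine function with two zeros. The claim follows.

**Step 3: conclusion.** Let $W=\{\eta:\partial_\eta p\equiv0\}$ and $V=W^\perp$. The set $\Sigma+W$ lies in a level set of $p$, so it has empty interior. Therefore $W$ is tangent to $\Sigma$ everywhere, and $\Gamma\subset V$. Step 2 gives $R_\xi\subset W$, so $\Gamma$ is open in $V$.

If $\dim V\ge2$, then (8) and (9) let us apply Lemma 7 to $p|_V$. If $\dim V=1$, then $p$ is a polynomial in one variable with constant second derivative. In both cases $p$ has the stated form. ∎

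## C Proof of Proposition 2

"$\Leftarrow$" Under (4), $u_s(v,w)$ is the Gaussian integral of $\rho_s$ at $v$ times that of $\nu$ at $w$. The second factor cancels in (3). For layers, $v$ is constant on each segment. For rings, the first factor depends only on $|v|$.

"$\Rightarrow$" By Lemma 1 the partition is block-stochastic at all $\beta$. Some support is thick, say $X_1$. Let $X_2$ be any other support, and take $Z,p,\delta$ from Lemma 3. Let $c_2$ be the value of $p$ on $X_2$.

**Step 1: the shape of the segments.** The set $Z$ lies in a level set of $p$, so its dimension is exactly $n-1$. Fix an irreducible component $Z_0$ of this dimension, independently of the choice of $X_2$. By minimality of $Z$, a polynomial that vanishes on $X_1\cap Z_0$ vanishes on $Z_0$.

The ideal of $Z_0$ is prime of height one, so it is generated by one polynomial $g$. A nonzero partial derivative of $g$ is not a multiple of $g$. Hence $\nabla g$ does not vanish identically on $Z_0$. Where $\nabla g\ne0$, put $N=\nabla g/|\nabla g|$.

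Let $x\in X_1\cap Z_0$ with $\nabla g(x)\ne0$. By (5) some $y\in X_2$ lies at distance $\delta$ from $x$, and no point of $Z_0$ is closer to $y$. So $y=x\pm\delta N(x)$, and

$$\big(p(x+\delta N)-c_2\big)\big(p(x-\delta N)-c_2\big)=0. \tag{11}$$

The left side is even in $N$. Multiplying it by a high power of $|\nabla g|^2$ gives a polynomial that vanishes on $X_1\cap Z_0$, hence on $Z_0$. On a small connected piece $\Sigma$ of $Z_0\cap\{\nabla g\ne0\}$, one factor of (11) therefore vanishes identically, by analyticity. Proposition 4 applies, after reversing $N$ if necessary.

Let $V,W$ be as in Step 3 of Appendix B. Then $\Sigma$ is open in $C\times W$, where $C$ is a point if $\dim V=1$ and a sphere of positive radius if $\dim V\ge2$. By irreducibility, $Z_0=C\times W$. So $V$, $W$ and $C$ do not depend on the choice of $X_2$.

**Step 2: slicing along $W$.** Call $v\in V$ *good* if, for every $\beta$, the ratio $u_2(v,w)/u_1(v,w)$ has a value $\kappa_v(\beta)$ independent of $w$. By Lemma 3(ii) all points of $C$ are good, with the same function $\kappa_v$.

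If $\dim V=1$ and $C=\{a\}$, there is a second good point. Indeed, for each $(a,w)\in X_1$, one of the points $(a\pm\delta,w)$ is in $X_2$. For at least one sign these $w$ are Zariski dense in $W$. Lemma 3(ii), with the segments exchanged, shows that $a+\delta$ or $a-\delta$ is good.

For a good $v$, injectivity of Gaussian convolution on $W$ gives

$$\int_{V\times B}e^{-\beta|v-v'|^2}d\mu_2(v',w')=\kappa_v(\beta)\int_{V\times B}e^{-\beta|v-v'|^2}d\mu_1(v',w') \tag{12}$$

for every Borel set $B\subset W$. Letting $\beta\to0$ shows that $\mu_1$ and $\mu_2$ have the same marginal $\nu$ on $W$. If $p$ is affine, each segment lies in one hyperplane parallel to $W$, so the two segments are layers.

**Step 3: the distributions on the spheres.** Otherwise choose the origin so that $p=a|v|^2+b$. Then $X_s\subset\{|v|=r_s\}\times W$ for $s=1,2$. For $\nu(B)>0$, let $\rho_s^B$ be the distribution of $v$ under $\mu_s$ given $w\in B$. Its Laplace transform

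$$L_s^B(\xi)=\int e^{\xi\cdot v}d\rho_s^B(v),\qquad \xi\in V,$$

is positive and analytic, with $L_s^B(0)=1$ and $\Delta L_s^B=r_s^2L_s^B$. By (12), the ratio $\psi=L_2^B/L_1^B$ satisfies

$$\psi(2\beta v)=e^{\beta(r_2^2-r_1^2)}\kappa_v(\beta)\qquad(v\text{ good},\ \beta>0). \tag{13}$$

If $\dim V\ge2$, this shows that $\psi$ is radial and independent of $B$. If $\dim V=1$, some good point is nonzero, so $\psi$ is independent of $B$ on a half-line, and then everywhere by analyticity. In either case $\psi$ is nonconstant. Otherwise $\rho_1^B=\rho_2^B$ for all $B$, and $\mu_1=\mu_2$.

Taking the Laplacian of $L_2^B=\psi L_1^B$ gives

$$2\nabla\psi\cdot\nabla\log L_1^B=(r_2^2-r_1^2)\psi-\Delta\psi. \tag{14}$$

On every ray from the origin, $\nabla\psi$ is parallel to the ray and nonzero outside a discrete set. So (14) and $L_1^B(0)=1$ determine $L_1^B$ along that ray. It follows that $L_1^B$ and $L_2^B$ are independent of $B$, which means that $\mu_s=\rho_s\otimes\nu$ for $s=1,2$. It also follows that both transforms are radial when $\psi$ is radial. In that case $\rho_1$ and $\rho_2$ are uniform on their spheres.

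This settles $\dim V\ge2$. If $\dim V=1$, either both $\rho_s$ are point masses or one of them has two atoms $\pm r_s$. In the latter case (3) gives $\psi(2\beta r_s)=\psi(-2\beta r_s)$ for all $\beta$, so $\psi$ is radial here too.

**Step 4: all segments together.** The measure $\nu$ is the marginal of $\mu_1$, so (4) holds for all $s$. If $\dim V\ge2$, all the spheres are concentric with $C$.

If $\dim V=1$ and all $\rho_s$ are point masses, we have layers. Otherwise some $\rho_s$ has two atoms. Its segment is thick, because $\operatorname{supp}\nu$ is Zariski dense in $W$. Repeating Steps 1–3 with this segment as $X_1$ shows that every $\rho_t$ is uniform on a sphere about the midpoint of those atoms. ∎

## D Proofs of Propositions 5 and 6

Both proofs use Birkhoff's contraction theorem [3] in the following form. Let $G$ be a continuous positive kernel on a product of compact sets, and put

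$$\Theta=\max\log\frac{G(w,z)G(w',z')}{G(w,z')G(w',z)}.$$

For any distribution $\nu$, the map $\chi\mapsto\log\int G(\cdot,z)e^{\chi(z)}d\nu(z)$ is Lipschitz with constant $\tanh(\Theta/4)<1$ in the seminorm $\operatorname{osc}\chi=\max\chi-\min\chi$. Its derivative at $\chi=0$ is the associated random walk. So the eigenvalues of that walk with nonconstant eigenvectors are at most $\tanh(\Theta/4)$.

**Proposition 5.** By Proposition 2 the partition consists of rings or layers. Put the origin at the centroid of $\mu_1$. For $f$ of unit norm in $L^2(\mu)$, the Rayleigh quotient of $P$ is

$$(1+O(\beta))\Big[\Big(\int fe^{-\beta|x|^2}d\mu\Big)^2+2\beta\Big|\int xf\,d\mu\Big|^2+O(\beta^2)\Big], \tag{15}$$

uniformly in $f$ as $\beta\to0$.

For piecewise constant $f$, the vector $\int xf\,d\mu$ lies in the span of the centroids. This span has dimension 0 for rings and 1 for layers. Unless we have exactly two layers, some nonzero piecewise constant $f$ makes both integrals in (15) vanish. Then $\hat P$ has an eigenvalue that is $O(\beta^2)$.

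There is also a linear function $g$, nonzero in $L^2(\mu)$, with mean zero on every segment. For rings take a coordinate of $v$. For layers take a coordinate of $w$, using thickness and $n\ge2$. Subtract from $g$ its stationary mean on each segment, which is $O(\beta)$. The result is orthogonal to the piecewise constant functions. Since $\int xg\,d\mu\ne0$, formula (15) gives a spurious eigenvalue of at least $c\beta$ for some $c>0$. This proves the first statement.

For two layers of equal mass at distance $\delta$, the eigenvalues of $\hat P$ are $1$ and $\tanh(\beta\delta^2/2)$. The operator $P$ is the tensor product of $\hat P$ with the walk of $\nu$. So the largest spurious eigenvalue is the second eigenvalue of that walk. If $\operatorname{supp}\nu$ has diameter $d$, then

$$\Theta=\max\,2\beta(w-w')\cdot(z-z')\le2\beta d^2.$$

This eigenvalue is therefore at most $\tanh(\beta d^2/2)<\tanh(\beta\delta^2/2)$. ∎

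**Proposition 6.** Rescale so that $\beta=1/2$. Put $G(w,z)=e^{-|w-z|^2/2}$, $\phi_s=\chi_s/\ell$ and $\epsilon=\ell^{-2}$. Let $\{s,t\}=\{1,2\}$. At the point of segment $s$ above $w$, the quantity $\log(u_t/u_s)+\ell^2/2$ equals

$$\begin{aligned}H_s(\chi,\epsilon)(w)=\chi_s(w)&+\log\int G(w,z)\,e^{\chi_t(z)-\epsilon(\chi_s(w)+\chi_t(z))^2/2}\,d\nu_t(z)\\&-\log\int G(w,z)\,e^{-\epsilon(\chi_s(w)-\chi_s(z))^2/2}\,d\nu_s(z).\end{aligned} \tag{16}$$

We need both $H_s$ to be constant. Fix a base point in each support. Work in the Banach space of pairs $(\chi_1,\chi_2)$ of continuous functions that vanish at the base points, with norm $\max_s\operatorname{osc}\chi_s$. Subtracting from each $H_s$ its value at the base point gives a continuously differentiable map $H$ into this space.

At $\epsilon=0$ we have $H(\chi,0)=\chi-T(\chi)$, where $T$ is a strict contraction by Birkhoff's theorem. So $H(\cdot,0)$ has a zero $\chi^0$, and its derivative $I-T'(\chi^0)$ is invertible. The implicit function theorem gives a zero near $\chi^0$ for all small $\epsilon$. The corresponding $\phi_s=\chi_s/\ell$ are $O(1/\ell)$ and satisfy (3). ∎
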